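\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Policy Gradient Theorems for Random Time Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how heavy the tail of a random runtime $N$ may be for the policy gradient theorem to hold. If the total absolute reward has a $q$-th moment that is bounded near the current policy, then a finite moment of $N$ of order $q/(2(q-1))$ at that policy implies differentiability and the trajectory and state-space formulas, for stochastic and deterministic policies. For bounded rewards a locally bounded moment of order $3/2$ therefore suffices. In every decision process with a regular, nondegenerate one-parameter policy, the condition is also necessary for the theorem to hold for all such returns. At the critical tail we show that the expected return is differentiable if and only if the policy gradient series converges. Below the threshold the formula can be wrong even though both of its sides exist and the gradient estimator has moments of all orders.
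\end{abstract}

\section{Introduction}

Policy gradient methods improve a parametrized policy $\pi_\theta$ by ascending the expected return
\begin{equation}
J(\theta)=\E_{\pi_\theta}\Big[\sum_{n=0}^N r(S_n,A_n)\Big].
\end{equation}
When $N$ is the time at which the states $S_n$ reach a target, it is random and depends on the policy. For this situation Ribera Borrell, Richter and Sch\"utte \cite{RRS} obtained the formula
\begin{equation}\label{eq:intro}
\nabla J(\theta)=\E_{\pi_\theta}\Big[\sum_{n=0}^N\nabla_\theta\log\pi_\theta(S_n,A_n)\,Q^{\pi_\theta}(S_n,A_n)\Big],
\end{equation}
along with state-space and deterministic versions. They state it for almost surely finite $N$. Their proof also assumes that the value function is differentiable in $\theta$, with a gradient that is bounded over all states. This is a hypothesis on the derivative one wants to compute, and it already fails for the time needed to empty a queue.

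We ask what has to be known about the runtime itself. With rewards of order one, the sum in \eqref{eq:intro} has $N$ terms of size up to $N$, which suggests a second moment. However, the scores $\nabla_\theta\log\pi_\theta$ are martingale differences and add up to about $\sqrt N$. We show that the resulting exponent $3/2$ is the right one. Our contributions are the following.
\begin{itemize}
\item We expand $J(\theta+h)$ in terms of the policy gradient series cut off after about $|h|^{-2}$ steps, with a remainder of optimal order. At the critical tail this gives an exact criterion for differentiability (Theorem~\ref{thm:main}).
\item We deduce the gradient formulas of \cite{RRS} from a $p$-th moment of the runtime and a $q$-th moment of the total absolute reward whenever
\[
\frac1{2p}+\frac1q\le1
\]
(Corollary~\ref{cor:pg} and Proposition~\ref{prop:det}). Differentiability is part of the conclusion. Rewards and scores may be unbounded.
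\item We prove a converse in each individual decision process with a regular, nondegenerate one-parameter policy (Theorem~\ref{thm:converse}).
\item For every pair $(p,q)$ outside this region we give a problem in which both sides of \eqref{eq:intro} exist and differ (Proposition~\ref{prop:examples}). In particular, almost sure termination does not imply \eqref{eq:intro}, even with bounded rewards and bounded mean runtime.
\end{itemize}

\subsection{Related work}

Policy gradients go back to Williams \cite{Wil} and Sutton et al.\ \cite{Sut}. Before \cite{RRS}, trajectory-dependent runtimes were treated on discrete spaces by Huang \cite{Hua}. Since then, Lee and Ryu \cite{LR} have proved an undiscounted policy gradient theorem for finite state and action spaces, where the time spent in transient states has geometric tails. The recent complexity analysis \cite{CPR} uses an independent geometric horizon.

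For general state spaces, the closest results come from stochastic simulation. As surveyed in \cite{RG}, Glynn and L'Ecuyer \cite{GL} require an exponential moment of the horizon, and Heidergott and V\'azquez-Abad \cite{HV} at least a second moment. Rhee and Glynn \cite{RG} replace moment assumptions by two Lyapunov inequalities. For a unit running cost and scores bounded away from zero, these inequalities still force $\E N^2<\infty$, see Section~\ref{sec:queue}.

Several of our ideas have precedents in statistics. Differentiating the mean of a sequential estimator underlies Wolfowitz's information inequality \cite{Wol}. The case $q=2$ of our sufficient condition is in substance the classical argument that combines quadratic mean differentiability with a locally bounded second moment \cite{IH}. Jacod \cite{Jac} studies regularity of other orders for filtered models. Dzhaparidze and Valkeila \cite{DV} bound Hellinger-type distances between stopped laws in predictable terms, and Lemma~\ref{lem:local} is an estimate of this kind. The duality behind our converse is in the spirit of Barankin \cite{Bar}.

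Holtz, Nazarov and Peres \cite{HNP} found the exchange rate of half a moment per derivative for Bernoulli factories, that is, for independent coin tosses, a binary output and tail bounds that hold for all parameters. The H\"older estimates in Theorem~\ref{thm:main} carry one direction of their result, for orders below two, over to controlled processes, unbounded returns and a runtime bound at a single parameter. Our critical criterion resembles the classical relation between difference quotients and partial sums of trigonometric series \cite{Zyg}, and our counterexamples are modelled on lacunary series.

\subsection{Outline of the article}

Section~\ref{sec:setting} introduces the setting and states the policy gradient theorems and their converse. Section~\ref{sec:examples} contains an application and the counterexamples, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendix.

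\section{Reinforcement learning with heavy-tailed time horizons}\label{sec:setting}

Consider a Markov decision process on standard Borel state and action spaces. The initial law, the transition kernel and the reward $r$ do not depend on the policy parameter. The runtime is $N=\min\{n\ge0:S_n\in\T\}$ for a terminal set $\T$.

We fix $\theta\in\R^d$ and write $\P_h,\E_h$ for the law and expectation under $\pi_{\theta+h}$, where $|h|\le h_0$ and $h_0>0$ may be arbitrarily small. We omit the index when $h=0$. As in \cite{RRS}, we assume $\P_h(N<\infty)=1$ throughout. The return and the total absolute reward are
\[
G=\sum_{n=0}^N r(S_n,A_n),\qquad R=\sum_{n=0}^N|r(S_n,A_n)|,
\]
so that $J(\theta+h)=\E_hG$. The value function and the $Q$-value function of $\pi_\theta$ are denoted by $V$ and $Q$.

\subsection{Policy regularity and the information clock}

Our only smoothness hypothesis concerns a single step of the policy. Let $\kappa\ge2$ and let $\|\cdot\|_{\kappa,s}$ be the norm of $L^\kappa(\pi_\theta(s,\cdot))$.

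\begin{assumption}[Regularity of order $\kappa$]\label{ass}
For $|h|\le h_0$, the law $\pi_{\theta+h}(s,\cdot)$ has a density $\ell_h(s,\cdot)$ with respect to $\pi_\theta(s,\cdot)$, measurable in $(s,a)$. There are a measurable score $\psi(s,a)\in\R^d$ and a measurable weight $w(s)\in[0,\infty)$ such that $\|\psi\|_{\kappa,s}\le w(s)$ and
\[
\|\ell_h-1-h\cdot\psi\|_{\kappa,s}\le|h|^2w(s)^2\qquad\text{whenever }|h|\,w(s)\le1 .
\]
\end{assumption}

\begin{remark}[Standard policies]\label{rem:standard}
Consider a softmax policy with logits $m_\theta(s)$, or a Gaussian policy with mean $m_\theta(s)$ and fixed covariance, where $m$ is twice continuously differentiable in the parameter. Taylor's formula gives Assumption~\ref{ass} for every $\kappa$, with $\psi=\nabla_\theta\log\pi_\theta$ and
\[
w(s)=c_\kappa\sup_{|h|\le h_0}\big(|\nabla m_{\theta+h}(s)|+|\nabla^2m_{\theta+h}(s)|^{1/2}\big).
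\]
In the Gaussian case one uses $\|e^{\delta\cdot\xi-|\delta|^2/2}-1-\delta\cdot\xi\|_\kappa\le c|\delta|^2$ for standard normal $\xi$ and $|\delta|\le1$. If the two derivatives of $m$ are bounded over the states, $w$ can be taken constant.
\end{remark}

We measure the length of a trajectory by the \emph{information clock}
\[
C_n=\sum_{k<n,\;k\le N}w(S_k)^2,\qquad C=\sum_{k=0}^Nw(S_k)^2 .
\]
Put $\psi_n=\psi(S_n,A_n)$ for $n\le N$ and $\psi_n=0$ otherwise. The \emph{truncated policy gradient} is
\begin{equation}\label{eq:g}
g(t)=\sum_{n=0}^\infty\E\big[\one_{\{C_{n+1}\le t\}}\,\psi_n\,Q(S_n,A_n)\big].
\end{equation}
For a constant weight, $C=w^2(N+1)$ and $g(t)$ is the sum of the first $\lfloor t/w^2\rfloor$ terms of the series $\sum_n\E[\psi_nQ(S_n,A_n)]$. All conditions on $C$ below are then conditions on $N$.

\subsection{Policy gradient theorems}

Let $q\in(1,\infty]$ and let $\alpha=q/(q-1)\in[1,\infty)$ be its conjugate exponent. We use the tail bound
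\begin{equation}\label{eq:weak}
\sup_{|h|\le h_0}\ \sup_{x>0}\ x^q\,\P_h(R>x)<\infty ,
\end{equation}
which for $q=\infty$ means that $R$ is bounded. The following is our main result. Its assumption on the clock involves only the current policy.

\begin{theorem}[Expansion of the expected return]\label{thm:main}
Let $0<p<\alpha$ and $\zeta=2p/\alpha$. Suppose that Assumption~\ref{ass} holds with some $\kappa>\max\{\alpha,2p\}$, that \eqref{eq:weak} holds, and that $\P(C>t)=O(t^{-p})$ as $t\to\infty$. Then $g(t)$ is well defined for every $t>0$, and
\begin{equation}\label{eq:expansion}
J(\theta+h)=J(\theta)+h\cdot g(|h|^{-2})+O(|h|^\zeta)\qquad(h\to0).
\end{equation}
If $\P(C>t)=o(t^{-p})$, the remainder is $o(|h|^\zeta)$. Moreover:
\begin{enumerate}
\item[(i)] If $p<\alpha/2$, then $J(\theta+h)-J(\theta)=O(|h|^\zeta)$.
\item[(ii)] If $p=\alpha/2$ and $\P(C>t)=o(t^{-p})$, then $J$ is Fr\'echet differentiable at $\theta$ if and only if $\lim_{t\to\infty}g(t)$ exists in $\R^d$. In that case the limit is $\nabla J(\theta)$.
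\item[(iii)] If $p>\alpha/2$, then $\nabla J(\theta)=\lim_{t\to\infty}g(t)$ exists and $J(\theta+h)=J(\theta)+h\cdot\nabla J(\theta)+O(|h|^\zeta)$.
\end{enumerate}
\end{theorem}

To prove the theorem we stop the trajectory when the clock is about to pass $|h|^{-2}$, or when the likelihood ratio of $\P_h$ to $\P$ exceeds $2$. Up to that time the likelihood ratio can be linearized. The event that we stop early has probability $O(|h|^{2p})$ under \emph{both} laws, which is why no runtime bound is needed at neighbouring policies.

Under moment bounds the limit in (ii) exists and takes the familiar forms. Let $\eta=\sum_n\P(S_n\in\cdot\,,\,n\le N)$ be the occupation measure.

\begin{corollary}[Policy gradient]\label{cor:pg}
Suppose that Assumption~\ref{ass} holds with some $\kappa>\alpha$, and that
\begin{equation}\label{eq:moments}
\E\,C^{\alpha/2}<\infty,\qquad\sup_{|h|\le h_0}\|R\|_{L^q(\P_h)}<\infty .
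\end{equation}
Then $J$ is Fr\'echet differentiable at $\theta$, and
\begin{align}
\nabla J(\theta)&=\E\Big[G\sum_{n=0}^N\psi_n\Big]=\E\Big[\sum_{n=0}^N\psi_n\sum_{m=n}^Nr(S_m,A_m)\Big]\label{eq:reinforce}\\
&=\E\Big[\sum_{n=0}^N\psi_n\big(Q(S_n,A_n)-b(S_n)\big)\Big]\label{eq:Qform}\\
&=\int\E_{a\sim\pi_\theta(s,\cdot)}\big[\psi(s,a)Q(s,a)\big]\,\eta(\mathrm ds).\label{eq:state}
\end{align}
All integrands are integrable. The baseline $b$ is any function with $\max_{n\le N}|b(S_n)|\in L^q(\P)$, which includes $b=0$ and $b=V$.
\end{corollary}

If $\E N<\infty$, then $\eta=\E[N+1]\,\rho$ for a probability measure $\rho$, and \eqref{eq:state} is the state-space formula of \cite{RRS}. For a constant weight, \eqref{eq:moments} has the following special cases.
\begin{center}
\begin{tabular}{lll}
\toprule
Rewards & $q$ & Condition on the runtime\\
\midrule
$R$ bounded, e.g.\ a success indicator & $\infty$ & $\E N^{1/2}<\infty$\\
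$\sup_h\E_hR^2<\infty$ & $2$ & $\E N<\infty$\\
$r$ bounded & $3/2$ & $\sup_h\E_hN^{3/2}<\infty$\\
\bottomrule
\end{tabular}
\end{center}

Now let $\mu_\theta$ be a deterministic policy, and let the transitions have densities $f(s',s,a)$. We read Assumption~\ref{ass} for the law of the next state, with
\[
\ell_h(s,s')=\frac{f(s',s,\mu_{\theta+h}(s))}{f(s',s,\mu_\theta(s))},\qquad
\psi(s,s')=\nabla_\theta\mu_\theta(s)^\top\nabla_a\log f(s',s,a)\big|_{a=\mu_\theta(s)},
\]
and $\ell_h=1$, $\psi=0$ for $s\in\T$. Remark~\ref{rem:standard} covers the Gaussian transitions used in \cite{RRS}. Write $r_\vartheta(s)=r(s,\mu_\vartheta(s))$.

\begin{proposition}[Policy gradient for deterministic policies]\label{prop:det}
Suppose that $\vartheta\mapsto r_\vartheta(s)$ is differentiable at $\theta$, and that $|r_\theta|\le v$ and $|r_{\theta+h}-r_\theta|\le|h|v$ for a measurable function $v$. Let the hypotheses of Corollary~\ref{cor:pg} hold with $R=\sum_{n=0}^Nv(S_n)$. Then $J$ is Fr\'echet differentiable at $\theta$, and
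\[
\nabla J(\theta)=\E\Big[\sum_{n=0}^N\big(\nabla_\theta r_\theta(S_n)+\psi(S_n,S_{n+1})V(S_{n+1})\big)\Big]
=\int\nabla_\vartheta Q(s,\mu_\vartheta(s))\big|_{\vartheta=\theta}\,\eta(\mathrm ds).
\]
\end{proposition}

In the last integrand the function $Q$ is held fixed. The integrand equals $\nabla_\theta\mu_\theta^\top\nabla_aQ$ wherever $Q$ is differentiable in the action.

\subsection{Necessity of the moment condition}

The moment condition on the runtime cannot be weakened in any nondegenerate problem, whatever its dynamics. To state this, we allow the return to be any function of the trajectory. Such a function is a terminal reward once the history is included in the state.

\begin{theorem}[Converse]\label{thm:converse}
Let $d=1$ and $1<q<\infty$. Suppose that for every $\kappa$ Assumption~\ref{ass} holds with a constant weight, and that $\inf_{s\notin\T}\|\psi\|_{2,s}>0$. Then the following are equivalent.
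\begin{enumerate}
\item[(a)] $\E N^{\alpha/2}<\infty$.
\item[(b)] The map $h\mapsto\E_hG$ is differentiable at $0$ for every measurable function $G$ of the trajectory such that $\E_h|G|^q$ is bounded near $h=0$.
\end{enumerate}
If they hold, the derivative is $\E[G\sum_{n\le N}\psi_n]$.
\end{theorem}

\begin{remark}[Scope]
Theorem~\ref{thm:converse} concerns a whole class of returns. One particular return may be differentiable although (a) fails, a constant return being the simplest case. Criteria adapted to a given reward, such as the bound on $\nabla_\theta V$ in \cite{RRS} or the Lyapunov functions in \cite{RG}, therefore neither imply nor follow from \eqref{eq:moments}.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Emptying a queue with heavy-tailed arrivals}\label{sec:queue}

Let $S_0=1$, $S_{n+1}=S_n-A_n+\xi_n$ and $\T=\{0\}$, with reward $-1$ outside $\T$ and $0$ on $\T$. The action $A_n\in\{0,1\}$ equals $1$ with probability $\theta\in(0,1)$. The arrivals $\xi_n\in\{0,2,4,\dots\}$ are i.i.d., with $\E\xi_0<\theta$, $\E\xi_0^{3/2}<\infty$ and $\E\xi_0^2=\infty$.

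Here $\ell_h=1+h\psi$ with $\psi\in\{1/\theta,-1/(1-\theta)\}$, so the weight is constant. For a random walk with negative drift, the downward passage time has a finite moment of order $3/2$ if the positive part of the increment has one \cite[Chapter~3]{Gut}. Coupling with the walk of parameter $\theta-h_0>\E\xi_0$ gives $\sup_h\E_hN^{3/2}<\infty$, and Corollary~\ref{cor:pg} applies. The same coupling works for state-dependent service probabilities whose infimum exceeds $\E\xi_0$.

The earlier criteria do not cover this problem. Wald's identity gives $V(s)=-s/(\theta-\E\xi_0)$, so $\nabla_\theta V$ is unbounded. Since $N\ge\xi_0$, we have $\E N^2=\infty$. Finally, the parity of $S_{n+1}-S_n$ reveals $A_n$, so the score of the state chain is $\psi_n$, and $|\psi_n|\ge1$. Condition (3.11) of \cite{RG} requires a function $v_0\ge|V|$, and their condition (3.12) then implies $\E\sum_{n=1}^{N-1}v_0(S_n)<\infty$. But this expectation is at least $\E[N(N-1)]/2=\infty$.

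\subsection{Failure at and below the threshold}

The next problems use the policy $\mathcal N(\theta,1)$ in every state, so Assumption~\ref{ass} holds for all $\kappa$ with a constant weight. The reference parameter is $0$.

\begin{proposition}[Counterexamples]\label{prop:examples}
Let $q\in(1,\infty]$. For each of the following statements there is a decision process in which the statement and \eqref{eq:weak} hold, and in which the law of $N$ does not depend on the parameter.
\begin{enumerate}
\item[(a)] $\P(N>t)=O(t^{-\alpha/2})$ and $g\equiv0$, but $J(\theta)=\sin\theta$.
\item[(b)] $\E N^p<\infty$ for all $p<\alpha/2$, the variable $R\sum_n|\psi_n|$ has moments of all orders under $\P$, and $J$ is differentiable at $0$, but
\[
J'(0)=1+\E\Big[\sum_{n=0}^N\psi_nQ(S_n,A_n)\Big].
\]
\item[(c)] For a given $p\in(0,\alpha)$ and $\zeta=2p/\alpha$, we have $\P(N>t)=O(t^{-p})$, $g\equiv0$ and $J(\theta)=\sum_{k\ge0}2^{-k\zeta}\cos(2^k\theta)$.
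\end{enumerate}
The reward $r$ is bounded in (a) and (b) if $q=3/2$, and in (c) if $p=q$.
\end{proposition}

By (a), the $o$ in Theorem~\ref{thm:main}(ii) cannot be replaced by $O$. Part (b), applied with a slightly larger $q$ when $q<\infty$, shows that locally bounded moments of orders $p$ and $q$ do not imply \eqref{eq:intro} if $1/(2p)+1/q>1$. In (c) we have $J(0)-J(2^{-k}\pi)\ge2\cdot2^{-k\zeta}$, so the exponent in \eqref{eq:expansion} is optimal. For $\zeta\le1$ this $J$ is nowhere differentiable, by Hardy's theorem on Weierstrass functions \cite{Har}. Thus bounded rewards and a uniform runtime tail $O(t^{-3/2})$ allow an expected return that has no gradient at any parameter.

\section{Conclusion and outlook}\label{sec:conclusion}

Moments of order $p$ for the runtime and $q$ for the total absolute reward guarantee the policy gradient theorem exactly when $1/(2p)+1/q\le1$. For bounded rewards the threshold is $3/2$. Two questions remain open here. Theorem~\ref{thm:converse} excludes $q=\infty$, where we have shown that the exponent $1/2$ is optimal but have no characterization for each individual process. We have also not studied how fast stochastic gradient ascent converges near the threshold, where our hypotheses make the gradient estimator integrable but give no bound on its variance.

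\appendix

\section{Notation and setting}\label{app:notation}

After step $N$ the process moves to a cemetery state, where $r,w,\psi,V,Q$ vanish and $\ell_h=1$. Let $\F_n=\sigma(S_0,A_0,\dots,A_{n-1},S_n)$ and
\[
w_n=w(S_n),\qquad\ell_{h,n}=\ell_h(S_n,A_n),\qquad L_n=\prod_{k<n}\ell_{h,k},\qquad M_n=\sum_{k<n}\psi_k .
\]
Then $L_n$ is the density of $\P_h$ with respect to $\P$ on $\F_n$. Summing over the events $\{N=n\}$ gives $\mathrm d\P_h=L_\infty\,\mathrm d\P$. Since $\E[\ell_{h,n}\mid\F_n]=1$, letting $h\to0$ in Assumption~\ref{ass} shows that $\E[\psi_n\mid\F_n]=0$.

The variable $C_{n+1}$ is $\F_n$-measurable, so $\tau(t)=\inf\{n:C_{n+1}>t\}$ is a stopping time. It satisfies
\[
\{n<\tau(t)\}=\{C_{n+1}\le t\},\qquad\{\tau(t)<\infty\}=\{C>t\},\qquad\sum_{n<\tau(t)}w_n^2\le C\wedge t .
\]
We write $G_{<n}=\sum_{k<n}r(S_k,A_k)$. If $\E R<\infty$, the Markov property gives
\begin{equation}\label{eq:markov}
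\E[G\mid\F_n]=G_{<n}+V(S_n),\qquad\E[G\mid\F_n,A_n]=G_{<n}+Q(S_n,A_n).
\end{equation}
The conjugate of an exponent $\beta$ is $\beta'$. The constant $c$ may change from line to line, but does not depend on $h$, $t$ or summation indices.

\section{Additional background on martingales}

We use two published results. First, a martingale $U_n=\sum_{k<n}d_k$ with $\E[d_k\mid\F_k]=0$ satisfies
\begin{equation}\label{eq:rosenthal}
\E\sup_n|U_n|^\beta\le c\,\E\Big(\sum_k\E[|d_k|^2\mid\F_k]\Big)^{\beta/2}+c\,\one_{\{\beta>2\}}\sum_k\E|d_k|^\beta
\end{equation}
for every $\beta>0$, see \cite{BG,Bur}. Second, for martingales $U,W$ and conjugate exponents $\alpha\in[1,\infty)$ and $q$,
\begin{equation}\label{eq:fefferman}
\E\sum_n|U_{n+1}-U_n|\,|W_{n+1}-W_n|\le c\,\big\|\sup_n|U_n|\big\|_\alpha\,\big\|\sup_n|W_n|\big\|_q .
\end{equation}
For $\alpha>1$ this follows from the Cauchy--Schwarz, H\"older and Burkholder--Davis--Gundy inequalities. For $\alpha=1$ it follows from the inequalities of Fefferman and Davis \cite[Chapter~VII]{DM}.

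\begin{lemma}\label{lem:mart}
Let $\kappa\ge2$ and suppose that $\E[|d_k|^\kappa\mid\F_k]\le b_k^\kappa$ for $\F_k$-measurable $b_k\ge0$. Then $\E\sup_n|U_n|^\beta\le c\,\E(\sum_kb_k^2)^{\beta/2}$ for $0<\beta\le\kappa$.
\end{lemma}
\begin{proof}
Combine \eqref{eq:rosenthal} with Jensen's inequality and, for $\beta>2$, with $\sum b_k^\beta\le(\sum b_k^2)^{\beta/2}$.
\end{proof}

The next lemma is a standard form of H\"older's inequality for weak $L^q$.

\begin{lemma}\label{lem:holder}
Suppose that $\P(|G|>x)\le(K/x)^q$ for all $x>0$, or that $|G|\le K$ if $q=\infty$. Let $\kappa>\alpha$. Let $1<\beta<\alpha$ if $q<\infty$, and $\beta=1$ otherwise. If $\E|X|^\beta\le\varepsilon$ and $\E|X|^\kappa\le\varepsilon$, then $\E|GX|\le cK\varepsilon^{1/\alpha}$, where $c$ depends only on the exponents.
\end{lemma}
\begin{proof}
The case $q=\infty$ is immediate. Otherwise assume $K=1$ and put $y=\varepsilon^{-1/q}$. Since $\kappa'<q<\beta'$, integrating the tail gives
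\[
\E[|G|^{\beta'};|G|\le y]\le cy^{\beta'-q},\qquad\E[|G|^{\kappa'};|G|>y]\le cy^{\kappa'-q}.
\]
H\"older's inequality on the two events yields $\E|GX|\le cy^{1-q/\beta'}\varepsilon^{1/\beta}+cy^{1-q/\kappa'}\varepsilon^{1/\kappa}=2cy\varepsilon=2c\,\varepsilon^{1/\alpha}$.
\end{proof}

\section{Proofs and additional statements}

\begin{lemma}[Localized likelihood ratio]\label{lem:local}
Let Assumption~\ref{ass} hold, let $0<|h|\le h_0$ and $0<t\le|h|^{-2}$, and put $Y=\min\{C/t,1\}^{1/2}$. There is an event $B\supset\{C>t\}$ such that, with $X=L_\infty\one_{B^c}-1-h\cdot M_{\tau(t)}$,
\begin{equation}\label{eq:local}
\P(B)+\P_h(B)\le c\,\E Y^\kappa,\qquad\E|X|^\beta\le c\,\E Y^{\min\{2\beta,\kappa\}}\quad(1\le\beta\le\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\tau(t)$ and define
\[
\nu=\tau\wedge\inf\{n:L_n>2\},\qquad B=\{\nu<\infty\},\qquad D=\sup_n|L_{n\wedge\nu}-1| .
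\]
We have $\sum_{n<\tau}|h|^2w_n^2\le Y^2\le1$. In particular $|h|w_n\le1$ on $\{n<\tau\}$, and there the conditional $L^\kappa$ norm of $\ell_{h,n}-1$ is at most $2|h|w_n$. The martingale $L_{n\wedge\nu}-1$ has increments $\one_{\{n<\nu\}}L_n(\ell_{h,n}-1)$, of conditional norm at most $4|h|w_n\one_{\{n<\tau\}}$. Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:D}
\E D^\gamma+\E|h\cdot M_\tau|^\gamma\le c\,\E Y^\gamma\qquad(0<\gamma\le\kappa).
\end{equation}
Since $B\subset\{Y=1\}\cup\{D>1\}$, we get $\P(B)\le c\,\E Y^\kappa$. Changing measure on each event $\{\nu=n\}\in\F_n$ gives
\[
\P_h(B)=\E[L_\nu;B]\le2\P(B)+\E[1+D;D>1]\le2\P(B)+2\E D^\kappa\le c\,\E Y^\kappa .
\]

Next, the martingale $U_n=L_{n\wedge\nu}-1-h\cdot M_{n\wedge\nu}$ has increments
\begin{equation}\label{eq:increments}
\one_{\{n<\nu\}}\big[(L_n-1)(\ell_{h,n}-1)+(\ell_{h,n}-1-h\cdot\psi_n)\big].
\end{equation}
Their conditional norms are at most $b_n=\one_{\{n<\nu\}}|h|w_n(2|L_n-1|+|h|w_n)$. For $n<\nu$ we have $|L_n-1|\le D\wedge1$ and $|h|w_n\le Y$, so $\sum b_n^2\le Y^2(2(D\wedge1)+Y)^2$. With $\gamma=\min\{2\beta,\kappa\}$, Lemma~\ref{lem:mart} and \eqref{eq:D} yield
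\[
\E|U_\infty|^\beta\le c\,\E\big[(D\wedge1)^{2\beta}+Y^{2\beta}\big]\le c\,\E Y^\gamma .
\]
On $B^c$ we have $X=U_\infty$. On $B$ we have $|X|^\beta\le c(1+|h\cdot M_\tau|^\kappa)$, and hence $\E[|X|^\beta;B]\le c\,\E Y^\kappa\le c\,\E Y^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mart}, $\sup_n|M_{n\wedge\tau(t)}|\in L^\kappa$. By \eqref{eq:weak} and $\kappa'<q$, we have $R\in L^{\kappa'}$. Because $\E[\one_{\{n<\tau(t)\}}\psi_nG_{<n}]=0$, identity \eqref{eq:markov} shows that the first $m$ terms of \eqref{eq:g} add up to $\E[GM_{m\wedge\tau(t)}]$. By dominated convergence the series converges, and
\begin{equation}\label{eq:gM}
g(t)=\E[GM_{\tau(t)}].
\end{equation}

Take $t=|h|^{-2}$ in Lemma~\ref{lem:local}. Since $\E_h[G;B^c]=\E[GL_\infty;B^c]$,
\begin{equation}\label{eq:decomp}
\E_hG-\E G-h\cdot g(t)=\E[GX]+\E_h[G;B].
\end{equation}
The function $u\mapsto u^p\,\P(C>u)$ is bounded on $(0,\infty)$. For $\gamma>2p$ it follows that
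\begin{equation}\label{eq:Y}
t^p\,\E Y^\gamma=\int_0^1\gamma y^{\gamma-2p-1}\,(ty^2)^p\,\P(C>ty^2)\,\mathrm dy
\end{equation}
is bounded. If $\P(C>u)=o(u^{-p})$, it tends to zero as $t\to\infty$ by dominated convergence.

Choose $\beta\in(\max\{1,p\},\alpha)$ if $\alpha>1$, and $\beta=1$ if $\alpha=1$. In both cases $\min\{2\beta,\kappa\}>2p$. By \eqref{eq:local} and \eqref{eq:Y}, the quantities $\E|X|^\beta$, $\E|X|^\kappa$ and $\P_h(B)$ are $O(|h|^{2p})$, respectively $o(|h|^{2p})$. Apply Lemma~\ref{lem:holder} to $X$ under $\P$ and to $\one_B$ under $\P_h$. The right-hand side of \eqref{eq:decomp} is then $O(|h|^\zeta)$, respectively $o(|h|^\zeta)$. This proves \eqref{eq:expansion}.

In case (ii) the remainder is $o(|h|)$, so convergence of $g$ implies differentiability with the limit as gradient. Conversely, if $J$ is differentiable, the choice $h=t^{-1/2}e_i$ shows that the $i$-th coordinate of $g(t)$ tends to $\partial_iJ(\theta)$.

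For (i) and (iii), let $t\le u\le2t$ and $\widetilde X=t^{-1/2}(M_{\tau(u)}-M_{\tau(t)})$. Since $\sum_{\tau(t)\le n<\tau(u)}w_n^2\le2t\,\one_{\{C>t\}}$, Lemma~\ref{lem:mart} gives $\E|\widetilde X|^\beta+\E|\widetilde X|^\kappa\le ct^{-p}$. By \eqref{eq:gM} and Lemma~\ref{lem:holder},
\[
|g(u)-g(t)|\le c\,t^{(1-\zeta)/2}.
\]
We sum this over dyadic intervals. If $\zeta<1$, then $g(t)=O(t^{(1-\zeta)/2})$. If $\zeta>1$, then $g(t)$ converges with error $O(t^{(1-\zeta)/2})$. Inserting these bounds into \eqref{eq:expansion} proves both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pg}]
Condition \eqref{eq:moments} implies \eqref{eq:weak} and $\P(C>t)=o(t^{-\alpha/2})$. By Lemma~\ref{lem:mart}, $\sup_n|M_n|\in L^\alpha$. Dominated convergence in \eqref{eq:gM} and Theorem~\ref{thm:main}(ii) give
\begin{equation}\label{eq:GM}
\E_hG=\E G+h\cdot\E[GM_\infty]+o(|h|).
\end{equation}
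We note for later use that, with \eqref{eq:gM} as the definition of $g$, the proof of \eqref{eq:GM} applies to any function $G$ of the trajectory with $\sup_h\|G\|_{L^q(\P_h)}<\infty$.

Let $u_n$ be $\F_n$-measurable with $u^*=\sup_n|u_n|\in L^q$. By Lemma~\ref{lem:mart}, the supremum of the martingale $\sum_{k<n}\psi_ku_k$ has expectation at most $c\,\E[u^*C^{1/2}]<\infty$. Therefore
\begin{equation}\label{eq:baseline}
\sum_n\psi_nu_n\ \text{ is integrable and has mean zero.}
\end{equation}
The choice $u_n=G_{<n}$ completes the proof of \eqref{eq:reinforce}. The choice $u_n=V(S_n)$ is also admissible, by $|V(S_n)|\le\E[R\mid\F_n]$ and Doob's inequality.

Let $\delta_n=\E[G\mid\F_{n+1}]-\E[G\mid\F_n]=r(S_n,A_n)+V(S_{n+1})-V(S_n)$. Then $\E[G\psi_n]=\E[\psi_n\delta_n]$, and $\E\sum_n|\psi_n\delta_n|<\infty$ by \eqref{eq:fefferman}. Hence
\begin{equation}\label{eq:td}
\E[GM_\infty]=\lim_m\E[GM_m]=\E\sum_n\psi_n\delta_n .
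\end{equation}
Conditioning the $n$-th term on $(\F_n,A_n)$ preserves absolute summability and replaces $\delta_n$ by $Q(S_n,A_n)-V(S_n)$. This is \eqref{eq:Qform} with $b=V$, and \eqref{eq:baseline} gives the other baselines. Conditioning further on $\F_n$ replaces the $n$-th term by $\Gamma(S_n)$, where $\Gamma(s)=\E_{a\sim\pi_\theta(s,\cdot)}[\psi(s,a)Q(s,a)]$. Thus $\Gamma\in L^1(\eta)$ and \eqref{eq:state} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
We work with state trajectories and set $\F_n=\sigma(S_0,\dots,S_n)$, $\ell_{h,n}=\ell_h(S_n,S_{n+1})$ and $\psi_n=\psi(S_n,S_{n+1})$. The variables $\ell_{h,n}$ and $\psi_n$ are again $\F_{n+1}$-measurable and obey the same conditional bounds given $\F_n$. So Lemma~\ref{lem:local} and \eqref{eq:GM}--\eqref{eq:td} remain valid for $G=\sum_nr_\theta(S_n)$.

Put $W_h=|h|^{-1}\sum_n(r_{\theta+h}-r_\theta)(S_n)$. Then $|W_h|\le R$ and $J(\theta+h)=\E_hG+|h|\,\E_hW_h$. With $t=|h|^{-2}$, estimates \eqref{eq:local} and \eqref{eq:D} give
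\[
\E|L_\infty-1|\le\E|X|+\E|h\cdot M_{\tau(t)}|+\P_h(B)\le c\,\E Y\to0 .
\]
For every $y>0$,
\[
|\E_hW_h-\E W_h|\le y\,\E|L_\infty-1|+\E_h[R;R>y]+\E[R;R>y].
\]
By \eqref{eq:moments} the last two terms are uniformly small for large $y$, so the left-hand side tends to zero. Dominated convergence gives $|h|\,\E W_h=h\cdot\E\sum_n\nabla_\theta r_\theta(S_n)+o(|h|)$. The first formula now follows from \eqref{eq:GM}, \eqref{eq:td} and \eqref{eq:baseline} with $u_n=r_\theta(S_n)-V(S_n)$.

Conditioning in \eqref{eq:td} gives $\E[GM_\infty]=\int\Gamma\,\mathrm d\eta$, where $\Gamma(s)=\E[\psi(s,S')V(S')]$ and $S'$ is the successor of $s$ under $\mu_\theta$. For $\eta$-almost every $s$ we have $V(S')\in L^q\subset L^{\kappa'}$. By Assumption~\ref{ass}, the function
\[
h\mapsto Q(s,\mu_{\theta+h}(s))=r_{\theta+h}(s)+\E[\ell_h(s,S')V(S')]
\]
then has gradient $\nabla_\theta r_\theta(s)+\Gamma(s)$ at $0$. This proves the second formula.
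\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
That (a) implies (b), with the stated derivative, is \eqref{eq:GM}. Assume (b). Fix $m=\alpha+1+2q$ and $\kappa=2m$, let $w$ be the corresponding weight, and put $\lambda=\inf_{s\notin\T}\|\psi\|_{2,s}^2$. Decrease $h_0$ so that $h_0w\le1$ and $h_0w^3\le\lambda/2$. The mean $\E_h[\psi_n\mid\F_n]=\E[\psi_n(\ell_{h,n}-1)\mid\F_n]$ differs from $h\,\E[\psi_n^2\mid\F_n]$ by at most $h^2w^3$. Therefore
\begin{equation}\label{eq:drift}
|\E_h[\psi_n\mid\F_n]|\le2w^2|h|,\qquad\operatorname{sign}(h)\,\E_h[\psi_n\mid\F_n]\ge\lambda|h|/2\ \text{ on }\{n<N\}.
\end{equation}
Also, $\E_h[|\psi_n|^m\mid\F_n]\le3w^m$ by the Cauchy--Schwarz inequality.

\emph{Step 1: uniform boundedness.} The functions of the trajectory with finite norm $\|G\|_*=\sup_{|h|\le h_0}\|G\|_{L^q(\P_h)}$ form a Banach space, modulo $\P$-null sets. By (b), the continuous functionals $G\mapsto(\E_hG-\E G)/h$, $0<|h|\le h_0$, are pointwise bounded on it. By the Banach--Steinhaus theorem their norms are bounded. For fixed $j$, induction with the unstopped increments \eqref{eq:increments} gives $\|L_j-1-hM_j\|_\kappa=O(h^2)$. Letting $h\to0$, we obtain
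\begin{equation}\label{eq:BS}
|\E[GM_j]|\le c\,\|G\|_*\qquad\text{for all $j$ and all $\F_j$-measurable $G$ with $\|G\|_*<\infty$.}
\end{equation}

\emph{Step 2: choice of scales.} For $k\ge0$ put $u_k=\P(N\ge4^k)$ and $a_k=2^{k\alpha}u_k$. Statement (a) is equivalent to $\sum_ka_k<\infty$, and we may assume $u_0>0$. Call $k$ a \emph{record} if $2^ja_j\le2^ka_k$ for all $j\le k$. If $i$ is the last record not exceeding an index $k$, then $a_k\le2^{i-k}a_i$. It therefore suffices to bound the sum of $a_k$ over records $k\ge1$.

Fix such a record and write $n=4^k$ and $x=|h|\sqrt n$. We have $u_j\le2^{(k-j)(\alpha+1)}u_k$ for $j\le k$. Since $C=w^2(N+1)$, this gives
\[
\P(C>z)\le c\,(n/z)^{(\alpha+1)/2}u_k\qquad(0<z\le w^2n),
\]
where for $z<w^2$ we use $j=0$ and let $c$ depend on $u_0$. Apply Lemma~\ref{lem:local} with $t=\min\{w^2n/4,h^{-2}\}$. As $\{N\ge n/4\}\subset\{C>t\}$ and $\kappa>\alpha+1$,
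\begin{equation}\label{eq:survive}
\P_h(N\ge n/4)\le c\int_0^1y^{\kappa-1}\P(C>ty^2)\,\mathrm dy\le c\,(1+x)^{\alpha+1}u_k .
\end{equation}
For $h=0$ the final bound follows directly from the record property.

\emph{Step 3: a test return for each record.} Let $K=2^{\alpha/2}w$ and define
\[
E_k=\big\{N\ge n/2,\ |M_{n/2}-M_{n/4}|\le K\sqrt n\big\}\in\F_{n/2},\qquad Z_k=\one_{E_k}\frac{M_n-M_{n/2}}{\sqrt n}.
\]
By Chebyshev's inequality, $\P(E_k\cap\{N\ge n\})\ge u_k-w^2u_{k-1}/(4K^2)\ge u_k/2$. Orthogonality of martingale increments gives, for $j\ge n$,
\begin{equation}\label{eq:lower}
\E[Z_kM_j]=\frac1{\sqrt n}\,\E\Big[\one_{E_k}\sum_{i=n/2}^{n-1}\E[\psi_i^2\mid\F_i]\Big]\ge\frac\lambda4\,2^ku_k .
\end{equation}

Under $\P_h$, split $M_{n/2}-M_{n/4}$ into its martingale part and the sum of its conditional means. On $\{N\ge n/2\}$ the latter has modulus at least $\lambda x\sqrt n/8$, by \eqref{eq:drift}. If $x\ge16K/\lambda$, the martingale part thus has modulus at least $\lambda x\sqrt n/16$ on $E_k$. By Lemma~\ref{lem:mart} its $m$-th absolute moment is at most $cn^{m/2}\P_h(N\ge n/4)$. Markov's inequality and \eqref{eq:survive} give
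\[
\P_h(E_k)\le c\,(1+x)^{-m}\,\P_h(N\ge n/4)\le c\,(1+x)^{-2q}u_k ,
\]
where the first inequality is trivial for $x<16K/\lambda$. The same splitting of $\one_{E_k}(M_n-M_{n/2})$, with the upper bound in \eqref{eq:drift}, gives $\E_h|Z_k|^{2q}\le c(1+x)^{2q}\P_h(E_k)\le cu_k$. Consequently
\begin{equation}\label{eq:Ztail}
\sup_{|h|\le h_0}\P_h(|Z_k|>i)\le c\,(1+i)^{-2q}u_k\qquad(i=0,1,2,\dots).
\end{equation}

\emph{Step 4: summation over records.} Let $\mathcal K$ be a finite set of records $k\ge1$. Put $b_k=2^{k(\alpha-1)}$, $G=\sum_{k\in\mathcal K}b_kZ_k$ and $\Sigma=\sum_{k\in\mathcal K}a_k$. Since $\alpha>1$, the $b_k$ grow geometrically, so $(\sum_{k\in I}b_k)^q\le c\sum_{k\in I}b_k^q$ for every finite set $I$. Moreover $b_k^q=2^{k\alpha}$ and $|Z_k|\le\sum_{i\ge0}\one_{\{|Z_k|>i\}}$. Minkowski's inequality and \eqref{eq:Ztail} give
\[
\|G\|_{L^q(\P_h)}\le c\sum_{i\ge0}\Big(\sum_{k\in\mathcal K}2^{k\alpha}\,\P_h(|Z_k|>i)\Big)^{1/q}\le c\,\Sigma^{1/q}.
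\]
By \eqref{eq:lower}, $\E[GM_j]\ge\lambda\Sigma/4$ for large $j$. Now \eqref{eq:BS} yields $\Sigma\le c\,\Sigma^{1/q}$. As $q>1$, the sum $\Sigma$ is bounded independently of $\mathcal K$, which proves (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The three processes share one construction, specified by probabilities $\omega_k$, integers $n_k$ and bounded functions $\varphi_k$. The initial state carries an index $k$, drawn with probability $\omega_k$. The state also records the time and the running sum of the first $n_k$ actions. Let $\bar A\sim\mathcal N(\theta,1/n_k)$ be the mean of these actions. The reward is $\varphi_k(\bar A)/n_k$ at the times $n_k,\dots,2n_k-1$ and zero otherwise, and $N=2n_k$. Thus $G=\varphi_k(\bar A)$ and $R=|G|$.

At the parameter $0$ we have $\psi_n=A_n$ for $n\le N$. By symmetry, $\E[\psi_nG\mid k]$ equals $\E[\bar A\varphi_k(\bar A)\mid k]$ for $n<n_k$, and it vanishes for $n\ge n_k$. Below, $\xi$ is standard normal.

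(a) For $k\ge0$ take $n_k=4^k$, $\omega_k\propto2^{-k\alpha}$ and
\[
\varphi_k(x)=\omega_k^{-1}2^{-k}\varphi(2^kx),\qquad\varphi(z)=e^{1/2}\sin z-\tfrac12e^2\sin2z .
\]
The tail bound on $N$ is immediate. We have $|\varphi_k|\le c2^{k(\alpha-1)}$, and $(\alpha-1)q=\alpha$ for $q<\infty$, so \eqref{eq:weak} holds. For $q=3/2$ we have $\alpha=3$, so $\varphi_k/n_k$ is uniformly bounded. From $\E\sin(j(x+\xi))=e^{-j^2/2}\sin jx$ we get the telescoping sum
\[
J(\theta)=\sum_{k\ge0}\big(2^{-k}\sin(2^k\theta)-2^{-k-1}\sin(2^{k+1}\theta)\big)=\sin\theta .
\]
From $\E[\xi\sin j\xi]=je^{-j^2/2}$ we get $\E[\xi\varphi(\xi)]=0$, and hence $g\equiv0$.

(b) Let $H$ be odd, bounded and Lipschitz, with $H(x)=x$ on $[-2,2]$. Then $\chi(x)=H(x)-H(2x)/2$ is odd, bounded and Lipschitz, and it vanishes on $[-1,1]$. For $k\ge1$ take
\[
n_k=k^24^k,\qquad\omega_k\propto2^{-k\alpha},\qquad\varphi_k(x)=\omega_k^{-1}2^{-k}\chi(2^kx).
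\]
Then $\E N^p<\infty$ for $p<\alpha/2$. Condition \eqref{eq:weak} and the claim on bounded rewards follow as in (a).

Under $\P$, given $k$, the event $\{G\ne0\}$ has probability at most $\P(|\xi|>k)\le2e^{-k^2/2}$, while $n_k$ and $\sup|\varphi_k|$ grow at most exponentially. By the Cauchy--Schwarz inequality, $R\sum_n|\psi_n|$ has moments of all orders. Put $F_k(x)=\E\chi(x+\xi/k)$, so that $J(\theta)=\sum_k2^{-k}F_k(2^k\theta)$ and $F_k(0)=0$. Fubini's theorem, \eqref{eq:markov} and differentiation of the Gaussian density for each fixed $k$ give
\[
\E\sum_n\psi_nQ(S_n,A_n)=\E[GM_\infty]=\sum_kF_k'(0).
\]

For small $\theta\ne0$, let $k_0$ be the largest $k$ with $2^k|\theta|\le1/2$. The bounds $\sup_{|x|\le1/2}|F_k'(x)|\le c\,\P(|\xi|\ge k/2)$ are summable, so dominated convergence gives
\[
\frac1\theta\sum_{k\le k_0}2^{-k}F_k(2^k\theta)\longrightarrow\sum_kF_k'(0)\qquad(\theta\to0).
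\]
For the remaining terms we use $|F_k-\chi|\le c/k$ and $2^{-k_0}<4|\theta|$. The sum over $\chi$ telescopes, and
\[
\sum_{k>k_0}2^{-k}F_k(2^k\theta)=2^{-k_0-1}H(2^{k_0+1}\theta)+O(2^{-k_0}/k_0)=\theta+o(\theta).
\]
Hence $J'(0)=1+\sum_kF_k'(0)$.

(c) For $k\ge0$ take $n_k=4^k$, $\omega_k\propto4^{-kp}$ and $\varphi_k(x)=\omega_k^{-1}2^{-k\zeta}e^{1/2}\cos(2^kx)$. Then $\P(N>t)=O(t^{-p})$ and $|\varphi_k|\le c4^{kp/q}$. This gives \eqref{eq:weak}, and bounded rewards if $p=q$. Each $\varphi_k$ is even, so $g\equiv0$. The formula for $J$ follows from $\E\cos(x+\xi)=e^{-1/2}\cos x$.
\end{proof}

\end{document}
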